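# Selecting linear estimators without commutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study selection from a finite family of convolution estimators on a compact group under $L_p$-risk, $2\le p<\infty$, when the weights do not commute. For nonnegative weights we prove oracle inequalities in the white noise and bounded density models, with constants independent of the group. For signed weights the picture changes. In white noise, the best oracle factor for two weights with $L_2$-norms at most $\kappa$ and $L_1$-norms at most a fixed $c>1$ is bounded if $p\le4$, and has exact order $\kappa^{1-4/p}$ if $p>4$.

**Key words.** linear estimators, commutative weight system, oracle inequality, compact group, random walk, majorant.

## 1. Introduction

Let $G$ be a compact metrizable group, possibly finite, with Haar probability measure $dx$. Fix $p\in[2,\infty)$ and $q\ge1$, and put $p'=p/(p-1)$. A real function $f\in L_p(G)$ is to be recovered from an observation with law $\mathbf P_f$. An estimator $\hat f$ is judged by the risk
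$$\mathcal R_p[\hat f;f]=\big(\mathbf E_f\|\hat f-f\|_p^q\big)^{1/q}.$$
A *weight* is a real function $K\in L_2(G)$ with $\int K=1$. It generates a linear estimator $\hat f_K$ in each of the following experiments.

**Example 1** (white noise). One observes $Y_n(\phi)=\langle f,\phi\rangle+n^{-1/2}W(\phi)$, $\phi\in L_2(G)$, where $W$ is standard Gaussian white noise. Here $\hat f_K(x)=Y_n(K(x^{-1}\cdot))$.

**Example 2** (density). One observes independent $X_1,\dots,X_n$ with density $f$. Here $\hat f_K(x)=n^{-1}\sum_iK(x^{-1}X_i)$.

Goldenshluger and Lepski [9], continuing [7], [8], constructed a selection rule for general families of linear estimators. If the weights have $L_1$-norms at most $c$, the selected estimator obeys an oracle inequality with factor $3c+1$ and a remainder given by a majorant of the stochastic errors. The structural hypothesis of [9] is that the weights *commute*. Commutativity also underlies the abstract theory in [12].

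On a torus all convolution weights commute. On other groups even the simplest ones do not. Averages over two subgroups $G_1,G_2$ of a finite group commute only if $G_1G_2=G_2G_1$. On $SO(3)$, anisotropic kernels with different principal axes generally fail to commute. Is commutativity required by the statistical problem, or only by the method? We show that the answer depends on the sign of the weights.

*Nonnegative weights.* In Example 1, let $K_1,\dots,K_N\ge0$ be numbered in increasing order of $\kappa_j=\|K_j\|_2$. For every $\gamma\in(1-2/p,1)$ we construct a rule $\hat\jmath$ such that
$$\mathcal R_p[\hat f_{K_{\hat\jmath}};f]\le C(p,q,\gamma)\min_j\Big\{\mathcal R_p[\hat f_{K_j};f]+\kappa_j^\gamma\sqrt{\frac{\ln j}{n}}\Big\}\qquad\forall f\in L_p(G).\tag{1}$$
The risk of $\hat f_{K_j}$ is at least of order $\kappa_j/\sqrt n$, so it absorbs the second term whenever $\ln j\le\kappa_j^{2-2\gamma}$. No symmetry, smoothness or localization of the weights is assumed.

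*Signed weights.* In Example 1, define the best oracle factor for pairs by
$$\Pi_p(\kappa,c)=\sup_{G,n,K,L}\ \inf_{\hat f}\ \sup_{f\in L_p(G)}\frac{\mathcal R_p[\hat f;f]}{\min\{\mathcal R_p[\hat f_K;f],\mathcal R_p[\hat f_L;f]\}}.$$
Here $K,L$ have $L_2$-norms at most $\kappa$ and $L_1$-norms at most $c$, and the infimum is over all estimators. The case $c=1$ is that of nonnegative weights. We prove that $\Pi_p(\kappa,c)$ is bounded in $\kappa$ if $c=1$ or $p\le4$, whereas
$$\Pi_p(\kappa,c)\asymp\kappa^{1-4/p},\quad\kappa\to\infty,\qquad\text{if } c>1\text{ and }p>4.\tag{2}$$
For commuting pairs the factor is bounded for all $p$ and $c$. Thus (2) is the price of non-commutativity, and an arbitrarily small negative part of a weight suffices to incur it.

Let us compare this with earlier results that avoid commutativity. For quadratic loss, general families of linear estimators can be aggregated [1]. For $p\le2$ one can select among arbitrary estimators by the methods of Devroye and Lugosi [5] and Goldenshluger [6]. For $p>2$, the remainder in [6] involves ratios of the $L_{2p-2}$- and $L_p$-norms of differences of the estimators, and for arbitrary families an error of order $n^{-1/p}$ is unavoidable. Model selection under $\ell_p$-loss in a fixed basis is studied in [11]. None of these results gives (1) for $p>2$.

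Our rule adapts the probe functions of [5], [6]. The new ingredient is a deterministic bound on the difference of two smoothers in terms of their biases. Unlike [9], we treat only finite families and $L_p$-norms with $p<\infty$.

Section 2 contains the deterministic bounds, and Section 3 introduces the majorants. The rule and the oracle inequalities are given in Section 4. In Section 5 we prove (2) and treat density estimation.

## 2. Linear estimators

### 2.1. Smoothers and their biases

We write $KL$ for the convolution of $K$ and $L$, $K^i$ for convolution powers, and $xK$ for $K(x^{-1}\cdot)$. The smoother, bias and stochastic error of $\hat f_K$ are
$$S_Kf(x)=\int K(y)f(xy)\,dy,\qquad B_K=S_Kf-f,\qquad \xi_K=\hat f_K-S_Kf.$$
We have $S_KS_L=S_{KL}$, and $S_K$ commutes with left translations. By the inequalities of Young and Hölder,
$$\|S_K\|_{p\to p}\le\|K\|_1,\quad\|S_K\|_{p\to\infty}\le\|K\|_{p'}\le\|K\|_1^{1-2/p}\|K\|_2^{2/p},\quad\|S_K\|_{2\to p}\le\|K\|_1^{2/p}\|K\|_2^{1-2/p}.\tag{3}$$

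**Definition 1.** $\Gamma_p(K,L)$ is the least number $\Gamma$ such that
$$\|S_Kf-S_Lf\|_\infty\le\Gamma\,(\|B_K\|_p+\|B_L\|_p)\qquad\forall f\in L_p(G).$$

For commuting weights, $S_Kf-S_Lf=S_LB_K-S_KB_L$; this is the content of [9, Lemma 1]. If their $L_1$- and $L_2$-norms are at most $c$ and $\kappa$, then (3) gives
$$\Gamma_p(K,L)\le c\kappa^{2/p}.\tag{4}$$
We need substitutes for (4).

### 2.2. Arbitrary weights

**Lemma 1.** *For all weights $K,L$ and all $f\in L_2(G)$,*
$$\|S_Kf-S_Lf\|_\infty^2\le(\|K\|_2^2+\|L\|_2^2)(\|B_K\|_2^2+\|B_L\|_2^2).\tag{5}$$
*If $\|K\|_1,\|L\|_1\le c$, then $\Gamma_p(K,L)\le3c^2\|K\|_2+c\|L\|_2^{2/p}$.*

*Proof.* By the Peter–Weyl theorem and continuity, we may assume that $f$ lies in a finite-dimensional space $\mathcal V\subset C(G)$ invariant under left and right translations. Give $\mathcal V$ the $L_2$ inner product and define $X,X_0:\mathcal V\to\mathcal V\oplus\mathcal V$ by
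$$Xg=(g-S_Kg,\ g-S_Lg),\qquad X_0g=(g,g).$$
Let $\mathsf P,\mathsf P_0$ be the orthogonal projections onto their ranges. Let $A$ be $\mathsf P$ followed by the map $(u,w)\mapsto w-u$. Then $S_Kf-S_Lf=AXf$.

The operator $A$ commutes with left translations, so the norm of the functional $g\mapsto Ag(x)$ does not depend on $x$. Integrating its square over $x$ shows that it equals the Hilbert–Schmidt norm $\|A\|_{\rm HS}$.

We have $A^*A=2\mathsf P(I-\mathsf P_0)\mathsf P$, $X_0X_0^*=2\mathsf P_0$ and $\operatorname{tr}\mathsf P\le\dim\mathcal V=\operatorname{tr}\mathsf P_0$. Therefore
$$\|A\|_{\rm HS}^2=2\operatorname{tr}(\mathsf P-\mathsf P\mathsf P_0)\le2\operatorname{tr}(\mathsf P_0-\mathsf P\mathsf P_0)=\|(I-\mathsf P)X_0\|_{\rm HS}^2 .$$
Since $(I-\mathsf P)X=0$, the last quantity is at most $\|X_0-X\|_{\rm HS}^2\le\|K\|_2^2+\|L\|_2^2$. This proves (5).

For the second assertion write $S_Kf-S_Lf=(S_Kf-S_{LK}f)+S_LB_K$. Bound the first term by (5), using $\|LK\|_2\le c\|K\|_2$ and $B_{LK}=S_LB_K+B_L$. Bound the second by (3). ∎

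### 2.3. Nonnegative weights

Positivity almost restores the commutative bound (4).

**Lemma 2.** *For every $\varepsilon>0$ there is a constant $C(\varepsilon)$, depending on $\varepsilon$ only, such that all weights $K,L\ge0$ with $\|K\|_2,\|L\|_2\le\kappa$ satisfy*
$$\Gamma_p(K,L)\le C(\varepsilon)\,\kappa^{2/p+\varepsilon}.$$

A function with two small biases is almost harmonic for the random walk with step law $(K+L)/2$. We show that such functions are controlled near the identity by a few linear functionals. Bounding a space of harmonic functions by making local averages vanish is the idea of Colding and Minicozzi, used on groups by Kleiner [10]. The use of entropy in Step 2 follows [2] and is akin to the almost periodicity of [4]. Here no growth condition is available, so we build the geometry from the walk itself.

*Proof.* We may assume $\kappa\ge2$. Put
$$k=\kappa^2,\quad\ell=\lceil\log_2k\rceil,\quad H=(K+L)/2,\quad D=K-L,\quad\Delta=I-S_H.$$
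Fix an integer $J\ge2$. In this proof, constants $C$ depend on $J$ only. Replacing $K,L$ by $(1-\eta)K+\eta$, $(1-\eta)L+\eta$ and letting $\eta\downarrow0$ at the end, we may assume that $H^i\to1$ in $L_2$. For integers $s\ge1$ let
$$Q_s=\frac1s\sum_{i=1}^sH^i,\qquad\Lambda(s)=\|Q_s^\ell\|_2^2 .$$
Then $1\le\Lambda(s)\le k$, and $\Lambda(s)\to1$ as $s\to\infty$. Haar measure is denoted by $|\cdot|$.

**Step 1.** *For each $s$ there is a continuous function $\rho_s\ge0$ such that*
$$\rho_s(xy)\le2\rho_s(x)+2\rho_s(y),\qquad\langle\rho_s,H^t\rangle\le\frac{8t}s\quad(t\ge1),\qquad|\{\rho_s\le1\}|\le\frac2{\Lambda(s)}.$$

The norms $\|Q_s^i\|_2$ are nonincreasing in $i$ and lie in $[1,\sqrt k]$, and $2^{\ell-1}\ge\sqrt k$. Hence $\|Q_s^{i-1}\|_2\le2\|Q_s^i\|_2$ for some $2\le i\le\ell$. Put $\phi=Q_s^i$ and
$$\rho_s(x)=\frac{\|x\phi-\phi\|_2^2}{\|\phi\|_2^2}=2-2\frac{\langle x\phi,\phi\rangle}{\|\phi\|_2^2}.$$
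The first property follows from the triangle inequality. The third follows from Markov's inequality, because $x\mapsto\langle x\phi,\phi\rangle$ is nonnegative with integral 1, and $\|\phi\|_2^2\ge\Lambda(s)$.

Finally, $\phi-H\phi=s^{-1}(H-H^{s+1})Q_s^{i-1}$ has $L_2$-norm at most $4\|\phi\|_2/s$. Telescoping gives
$$\langle\rho_s,H^t\rangle=2\langle\phi-H^t\phi,\phi\rangle/\|\phi\|_2^2\le8t/s.$$

**Step 2.** *For each $s$ there are a convex combination $P$ of the $H^i$, $1\le i\le2^{10}\ell^2s$, and a closed set $E$ with $\int_EQ_s^\ell\ge3/4$, such that*
$$zE\cap z'E\ne\emptyset\ \Longrightarrow\ \|zP-z'P\|_1\le1/4 .\tag{6}$$

Put $U=Q_s^\ell$ and $h_a=\int U^a(x)\ln U^a(x)\,dx$ for $a\ge1$. By Jensen's inequality, $0\le h_a\le\ln k\le\ell$. Hence $h_a-h_{a+1}\le1/512$ for some $a\le512\ell$. Since $U^{a+1}=\int(yU^a)\,U(y)\,dy$, Pinsker's inequality gives
$$\int\|yU^a-U^{a+1}\|_1^2\,U(y)\,dy\le2\int\mathrm{KL}(yU^a,U^{a+1})\,U(y)\,dy=2(h_a-h_{a+1})\le\frac1{256}.$$
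Take $P=U^{a+1}$ and $E=\{y:\|yU^a-P\|_1\le1/8\}$. Then $\int_EU\ge3/4$. If $zy=z'y'$ with $y,y'\in E$, both $zP$ and $z'P$ are within $1/8$ of $zyU^a$. This proves (6).

**Step 3. Scales and nets.** For $0\le j<J$ let $s_j$ be the least $s$ with $\Lambda(s)\le k^{1-j/J}$; thus $s_0=1$. Put
$$t_j=2^{10}\ell^2s_j,\qquad u_j=\frac{s_j-1}{8J},\qquad u_J=\infty,\qquad V=\sum_{j<J:\ s_j>1}u_j\,\rho_{s_j-1}.$$
Step 1 and the minimality of $s_j$ give
$$V(xy)\le2V(x)+2V(y),\qquad\langle V,H^t\rangle\le t,\qquad|\{V<u_j\}|\le2k^{j/J-1}\quad(1\le j\le J).\tag{7}$$

For $0\le j<J$ let $P_j,E_j$ be given by Step 2 with $s=s_j$, and set
$$E_j'=E_j\cap\{V\le t_j\},\qquad A_j=\{V+t_j<u_{j+1}/2\}.$$
By (7), $\langle V,Q_{s_j}^\ell\rangle\le\ell s_j\le t_j/4$, so $\int_{E_j'}Q_{s_j}^\ell\ge1/2$. The Cauchy–Schwarz inequality then yields $|E_j'|\ge k^{j/J-1}/4$. Also, $A_jE_j'\subset\{V<u_{j+1}\}$.

Say that $z$ covers $x$ if $\|xP_j-zP_j\|_1\le1/4$. Choose points of $A_j$ successively. Each new point is taken among those not yet covered, with its value of $V$ within 1 of the infimum over all such points.

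By (6), the sets $zE_j'$ corresponding to the chosen points are disjoint. By (7), the process stops after at most $8k^{1/J}$ steps. We obtain a finite set $Z_j$ such that every $x\in A_j$ is covered by some $z\in Z_j$ with $V(z)\le V(x)+1$.

Let $\lambda_1,\dots,\lambda_m$ be the functionals $F\mapsto\langle F,zP_j\rangle$, where $z\in Z_j$ and $0\le j<J$. Their number satisfies $m\le8Jk^{1/J}$.

**Step 4.** *If $F\in C(G)$ is annihilated by $\lambda_1,\dots,\lambda_m$, then*
$$|F|\le\Theta\,\|\Delta F\|_\infty(V+1),\qquad\Theta=C\ell^{2J}.\tag{8}$$

By homogeneity it suffices to show that $\|\Delta F\|_\infty\le1$ implies $|F|\le\Theta(V+1)$. In this case $\|F-S_{P_j}F\|_\infty\le t_j$. Put $\Phi_j=\sup|F|/(V+20t_j)$, which is finite.

Let $x\in A_j$ and take $z\in Z_j$ as in Step 3. The positive and negative parts of $xP_j-zP_j$ have mass at most $1/8$ each, and are dominated by $xP_j$ and $zP_j$ respectively. Use $V(y)\le2V(x)+2V(x^{-1}y)$ for the first part, and the same inequality with $z$ for the second. This gives
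$$\big\langle V+20t_j,\ |xP_j-zP_j|\big\rangle\le\frac{V(x)+V(z)}4+4t_j+5t_j\le\frac{V(x)+20t_j}2 .$$
Since $\langle F,zP_j\rangle=0$, we conclude that
$$|F(x)|\le t_j+|\langle F,xP_j-zP_j\rangle|\le\Big(\frac1{20}+\frac{\Phi_j}2\Big)(V(x)+20t_j).$$
As $A_{J-1}=G$, this shows that $\Phi_{J-1}\le1/10$.

Now let $j<J-1$ and $x\notin A_j$. Then
$$t_{j+1}=2^{10}\ell^2(8Ju_{j+1}+1)\le C\ell^2(V(x)+t_j),$$
and so $|F(x)|\le C\ell^2\Phi_{j+1}(V(x)+20t_j)$. The two cases together give $\Phi_j\le\max\{1/10,\ C\ell^2\Phi_{j+1}\}$. Hence $\Phi_0\le C\ell^{2(J-1)}$, and (8) follows because $t_0=2^{10}\ell^2$.

**Step 5. Removing the constraints.** Let $V(x)\le2$. By (7), (8) and $|D|\le2H$, on the common kernel of the $\lambda_i$ we have
$$|S_DF(x)|\le14\Theta\|\Delta F\|_\infty.$$
By the Hahn–Banach theorem there is a vector $b(x)\in\mathbb R^m$ such that
$$\Big|S_DF(x)-\sum_ib_i(x)\lambda_i(F)\Big|\le14\Theta\|\Delta F\|_\infty\qquad\forall F\in C(G).$$

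Take any $x_0,\dots,x_m\in\{V\le2\}$. The vectors $b(x_0),\dots,b(x_m)$ satisfy a linear relation whose coefficients have modulus at most 1, with one of them, say the $r$th, equal to 1. Hence, writing $w=S_DF$,
$$|w(x_r)|\le\sum_{i\ne r}|w(x_i)|+14(m+1)\Theta\|\Delta F\|_\infty\qquad\forall F\in C(G).$$
Apply this to the translate $F(yx_r^{-1}\cdot)$, and enlarge the sum so that it no longer depends on $r$. For every $y\in G$ we get
$$|w(y)|\le\sum_{i\ne i'}|w(yx_{i'}^{-1}x_i)|+14(m+1)\Theta\|\Delta F\|_\infty .$$

Average over independent $x_0,\dots,x_m$ drawn from $H$ conditioned on $\{V\le2\}$. By (7) their density is at most $2H$, and by (3) $\|H\|_{p'}\le k^{1/p}$. Therefore
$$\|S_DF\|_\infty\le Ck^{2/J}\ell^{2J}\big(k^{1/p}\|S_DF\|_p+\|\Delta F\|_\infty\big)\qquad\forall F\in C(G).\tag{9}$$

**Step 6. Conclusion.** Let $f\in L_p(G)$ and $\beta=\|B_K\|_p+\|B_L\|_p$. Then $\|S_Df\|_p\le\beta$ and $\|\Delta f\|_p\le\beta/2$. The function $F=S_Hf=f-\Delta f$ is continuous, and (3) gives
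$$\|S_DF\|_p\le2\beta,\qquad\|\Delta F\|_\infty\le k^{1/p}\beta,\qquad\|S_Df-S_DF\|_\infty\le k^{1/p}\beta.$$
By (9), $\Gamma_p(K,L)\le C\ell^{2J}\kappa^{2/p+4/J}$. It remains to choose $J>4/\varepsilon$. ∎

## 3. Majorants

Let $K_1,\dots,K_N$, $N\ge2$, be weights with $\|K_j\|_1\le c$, numbered so that $\kappa_j=\|K_j\|_2$ is nondecreasing. Note that $c,\kappa_j\ge1$. We abbreviate the index $K_j$ to $j$.

Suppose that the experiment provides, besides $\hat f_j$, pilot estimators $\tilde f_j=S_{K_j}f+\tilde\xi_j$ and an estimator $T(\psi)$ of $\langle f,\psi\rangle$ for each $\psi\in L_2(G)$. In our applications they come from two independent parts of the data.

Choose numbers $\Gamma_j\ge1$ with $\Gamma_p(K_i,K_j)\le\Gamma_j$ for $i<j$, and put
$$\tau_j=(3\Gamma_j)^{p/2-1},\qquad\Psi_j=\{\psi:\|\psi\|_{p'}\le1,\ \|\psi\|_2\le\tau_j\}.$$
For $i<j$ let $\psi_{ij}=\psi_{ji}$ maximize $\langle\psi,\tilde f_i-\tilde f_j\rangle$ over $\Psi_j$; set $\psi_{ij}=0$ if $\tilde f_i=\tilde f_j$. The set $\Psi_j$ is weakly compact and strictly convex, so the maximizer exists, is unique and is measurable. Let
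$$\zeta_j=\max\Big\{\|\xi_j\|_p,\ \|\tilde\xi_j\|_p,\ \max_{i<j}|T(\psi_{ij})-\langle f,\psi_{ij}\rangle|\Big\}.$$
The next definition is adapted from [9].

**Definition 2.** Positive numbers $M_1,\dots,M_N$ form a *$\delta$-majorant* if $\zeta=\max_j[\zeta_j-M_j]_+$ satisfies $\mathbf E_f\zeta^q\le\delta^q$ for every $f$ in the model.

In Example 1 we split the observation as in [13]. Let $W'$ be an independent white noise generated by the statistician. Then $Y_n\pm n^{-1/2}W'$ are independent observations with noise level $\sigma=\sqrt{2/n}$. We build $\tilde f_j$ from the first and let $T$ be the second.

**Lemma 3.** *In Example 1, put*
$$\omega_j=\max\{\tau_j,\ c\kappa_j^{1-2/p}\},\qquad z_j=\big(2\ln(2j^3)+2q[\ln(\omega_j/\kappa_1)]_+\big)^{1/2}.$$
*Then $M_j=\sigma(\sqrt p\,\kappa_j+\omega_jz_j)$ is a $\delta$-majorant with $\delta=C(q)\sigma\kappa_1$.*

*Proof.* The expectations of $\|\xi_j\|_p$ and $\|\tilde\xi_j\|_p$ are at most $\sigma\sqrt p\,\kappa_j$. By (3), both norms are $\sigma\omega_j$-Lipschitz functions of a standard white noise. Given the pilots, $T(\psi_{ij})-\langle f,\psi_{ij}\rangle$ is centered Gaussian with variance at most $\sigma^2\omega_j^2$ for $i<j$. Gaussian concentration and a union bound give
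$$\mathbf P_f\{\zeta_j>M_j+\sigma\omega_jz\}\le2j\,e^{-z_j^2/2}e^{-z^2/2},\qquad z\ge0.$$
Thus $\mathbf E_f[\zeta_j-M_j]_+^q\le C(q)(\sigma\kappa_1)^qj^{-2}$. Summing over $j$ completes the proof. ∎

## 4. Selection rule and main results

### 4.1. Selection rule

Given a $\delta$-majorant, define
$$d_{ij}=|\langle\psi_{ij},\tilde f_i\rangle-T(\psi_{ij})|,\qquad\hat R_i=\max_{j\ne i}[d_{ij}-M_j]_++3M_i .$$
Let $\hat\jmath$ be the least index minimizing $\hat R_i$. The selected estimator is $\hat f_{\hat\jmath}$, a member of the original family.

### 4.2. Main results

**Theorem 1.** *In the setting of Section 3, for every $\delta$-majorant and every $f$ in the model,*
$$\mathcal R_p[\hat f_{\hat\jmath};f]\le\min_i\{3\|B_i\|_p+9M_i\}+7\delta .$$

*Proof.* Write $b_i=\|B_i\|_p$. For $i\ne j$ we have $d_{ij}\le b_i+(M_i+\zeta)+(M_{i\vee j}+\zeta)$. Hence
$$\hat R_i\le b_i+5M_i+2\zeta.\tag{10}$$
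Fix $i$, and put $j=\hat\jmath$ and $v=B_i-B_j$. We claim that
$$\|v\|_p+M_j\le2b_i+9M_i+6\zeta.\tag{11}$$
If $\|v\|_p\le b_i$, this follows from $3M_j\le\hat R_j\le\hat R_i$ and (10).

Suppose that $\|v\|_p>b_i$. Then $j\ne i$ and $b_i+b_j\le3\|v\|_p$. Definition 1 gives $\|v\|_\infty\le3\Gamma_{i\vee j}\|v\|_p$. The function $\psi=\operatorname{sign}(v)|v|^{p-1}/\|v\|_p^{p-1}$ satisfies
$$\|\psi\|_{p'}=1,\qquad\|\psi\|_2\le(\|v\|_\infty/\|v\|_p)^{p/2-1}\le\tau_{i\vee j},$$
so it belongs to $\Psi_{i\vee j}$. By the choice of $\psi_{ij}$,
$$\|v\|_p=\langle\psi,v\rangle\le|\langle\psi_{ij},\tilde f_i-\tilde f_j\rangle|+\|\tilde\xi_i\|_p+\|\tilde\xi_j\|_p\le d_{ij}+d_{ji}+M_i+M_j+2\zeta.$$
The definition of the rule gives $d_{ij}+d_{ji}\le2\hat R_i-2M_i-2M_j$. Together with (10), this proves (11).

It follows that
$$b_{\hat\jmath}+M_{\hat\jmath}\le3b_i+9M_i+6\zeta.\tag{12}$$
Since $\|\hat f_{\hat\jmath}-f\|_p\le b_{\hat\jmath}+M_{\hat\jmath}+\zeta$, Minkowski's inequality completes the proof. ∎

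In Example 1, every weight satisfies
$$\max\Big\{\|B_K\|_p,\ \sqrt{\tfrac2{\pi n}}\,\|K\|_2\Big\}\le\mathcal R_p[\hat f_K;f]\le\|B_K\|_p+C(p,q)\frac{\|K\|_2}{\sqrt n}.\tag{13}$$
Indeed, $\xi_K(x)$ is centered Gaussian with variance $\|K\|_2^2/n$, which gives the upper bound. The risk is at least $\|B_K\|_p$ by Jensen's inequality, and at least $\mathbf E_f\|\xi_K\|_1$ by the symmetry of $\xi_K$.

**Theorem 2.** *In Example 1, let $K_1,\dots,K_N$ be as in Section 3, and assume one of the following:*

(a) *the weights are nonnegative, and $1-2/p<\gamma<1$;*

(b) *$p<4$, and $\gamma=p/2-1$.*

*Then the $\Gamma_j$ can be chosen so that, with the majorant of Lemma 3, for all $n$ and all $f\in L_p(G)$,*
$$\mathcal R_p[\hat f_{\hat\jmath};f]\le\min_j\Big\{3\|B_j\|_p+\frac C{\sqrt n}\big(\kappa_j+\kappa_j^\gamma\sqrt{\ln j}\big)\Big\}\le C'\min_j\Big\{\mathcal R_p[\hat f_j;f]+\kappa_j^\gamma\sqrt{\frac{\ln j}n}\Big\}.$$
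*The constants depend only on $p,q,\gamma,c$.*

*Proof.* In case (a), use Lemma 2 with $\varepsilon$ so small that $(2/p+\varepsilon)(p/2-1)\le\gamma$. In case (b), Lemma 1 allows $\Gamma_j=4c^2\kappa_j$. In both cases $\omega_j\le C\kappa_j^\gamma$. Since $\gamma<1$, we have $\kappa_j^\gamma\sqrt{\ln\kappa_j}\le C\kappa_j$, and so
$$M_j+\delta\le C\sigma\big(\kappa_j+\kappa_j^\gamma\sqrt{\ln j}\big).$$
Now apply Theorem 1 and (13). ∎

**Remark 1.** By (4), the same proof covers commuting weights, with $\gamma=1-2/p$. So for nonnegative weights, giving up commutativity raises the exponent in this remainder by an arbitrarily small amount.

**Remark 2.** The auxiliary randomization can be removed. Let $\bar f$ be the average of $\hat f_{\hat\jmath}$ over $W'$, and select the $\hat f_j$ closest to $\bar f$ in $L_p$. By Jensen's inequality and the triangle inequality, its risk is at most $2\mathcal R_p[\hat f_{\hat\jmath};f]+\min_j\mathcal R_p[\hat f_j;f]$.

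## 5. Some applications

### 5.1. The price of non-commutativity

This subsection concerns Example 1.

**Theorem 3.** *Let $2\le p<\infty$, $c\ge1$ and $\kappa\ge4$. With $C=C(p,q,c)$, the following hold.*

(i) *If $c=1$ or $p\le4$, then $\Pi_p(\kappa,c)\le C$.*

(ii) *If $c>1$ and $p>4$, then $C^{-1}\kappa^{1-4/p}\le\Pi_p(\kappa,c)\le C\kappa^{1-4/p}$.*

(iii) *If $p>4$ and $c=6$, the factor tends to infinity with $\kappa$ even when the group is fixed to be $SO(3)$.*

The lower bounds use a perturbation that has no abelian analogue: inside an irreducible representation, we slightly rotate a vector fixed by the smoother. For a representation $\pi$, write $\pi(K)=\int K(y)\pi(y)\,dy$.

**Lemma 4.** *Let $\pi$ be an absolutely irreducible orthogonal representation of $G$ in $\mathbb R^d$. Let $e\perp a$ be unit vectors, and let $K$ be a weight with $\pi(K)e=e$ and $\pi(K)a=0$. For $0<\theta\le1/2$ put*
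$$L(y)=K(y)+\theta\sqrt d\,\langle a,\pi(y)e\rangle,\qquad h(x)=\langle a,\pi(x)a\rangle.$$
*Then $L$ is a weight and $\|L-K\|_2=\theta$. For every nonzero $g\in L_p(G)$, every $n$ and every estimator $\hat f$,*
$$\sup_f\frac{\mathcal R_p[\hat f;f]}{\min\{\mathcal R_p[\hat f_K;f],\mathcal R_p[\hat f_L;f]\}}\ge\frac{\|g\|_p}{C(p,q)\big(\|K\|_1\|h-g\|_p+\|K\|_2\|g\|_2\big)}.\tag{14}$$

*Proof.* Schur's orthogonality relations give $\int L=1$, $\|L-K\|_2=\theta$ and $\pi(L)=\pi(K)+\eta\,ae^{T}$, where $\eta=\theta/\sqrt d$. Hence $\pi(L)$ fixes $e+\eta a$. Put
$$\lambda=(\sqrt n\,\|g\|_2)^{-1},\qquad f_0(x)=\lambda\eta^{-1}\langle a,\pi(x)e\rangle,\qquad f_1=f_0+\lambda g.$$
Then $S_K$ fixes $f_0$, and $S_L$ fixes $f_0+\lambda h$. The bias of $\hat f_L$ at $f_1$ is therefore $\lambda(S_L-I)(g-h)$. By (13), both $\mathcal R_p[\hat f_K;f_0]$ and $\mathcal R_p[\hat f_L;f_1]$ are at most
$$C\lambda(\|K\|_1\|h-g\|_p+\|K\|_2\|g\|_2).$$

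On the other hand, $\|f_1-f_0\|_2=n^{-1/2}$, so $\int\min(d\mathbf P_{f_0},d\mathbf P_{f_1})>1/2$. The triangle inequality now gives
$$\mathbf E_{f_0}\|\hat f-f_0\|_p+\mathbf E_{f_1}\|\hat f-f_1\|_p\ge\lambda\|g\|_p/2,$$
and (14) follows. ∎

*Proof of Theorem 3.* **Part (i).** For $c=1$, apply Theorem 2(a) and (13).

Let $p\le4$ and $N=2$. By Lemma 1 we may take $\Gamma_1=1$ and $\Gamma_2=3c^2\kappa_1+c\kappa_2^{2/p}$. Then
$$\omega_j\le C(\kappa_1+\sqrt{\kappa_j}),\qquad z_j\le C(1+\omega_j/\kappa_1),$$
so $\omega_jz_j\le C\kappa_j$. Thus $\sigma\kappa_j\le M_j\le C\sigma\kappa_j$, and Theorem 1 with (13) gives the claim.

**Upper bound in (ii).** Use the rule just constructed for the $L_4$-norm, with $2q$ in place of $q$. Fix $i\in\{1,2\}$ and put $\beta=3\|B_i\|_4+9M_i+6\zeta$. By (13),
$$(\mathbf E_f\beta^{2q})^{1/(2q)}\le C\mathcal R_p[\hat f_i;f].$$
By (12), $M_{\hat\jmath}\le\beta$, and $v=B_i-B_{\hat\jmath}$ satisfies $\|v\|_4\le2\beta$. By (12) and (5), $\|v\|_\infty\le C\kappa\beta$. Interpolation gives $\|v\|_p\le C\kappa^{1-4/p}\beta$. Consequently,
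$$\|\hat f_{\hat\jmath}-f\|_p\le\|B_i\|_p+C\kappa^{1-4/p}\beta+\beta\max_{j=1,2}\frac{\|\xi_j\|_p}{\sigma\kappa_j}.$$
The last maximum has $2q$th moment at most $C(p,q)$. The Cauchy–Schwarz inequality yields the bound.

**Lower bound in (ii).** Let $d=2^r$ be the largest power of two with $4d\le\kappa^2$. Index the standard basis $(e_t)$ of $\mathbb R^d$ by $t\in\mathbb F_2^r$, and put
$$\mathsf X^ue_t=e_{t+u},\qquad\mathsf Z^ve_t=(-1)^{v\cdot t}e_t,\qquad G=\{\pm\mathsf X^u\mathsf Z^v:u,v\in\mathbb F_2^r\}.$$
This group has order $2d^2$. Its elements span all $d\times d$ matrices, so it acts absolutely irreducibly.

Let $K$ be $2d$ times the indicator of the subgroup $\{\mathsf Z^v\}$. Then $\|K\|_1=1$, $\|K\|_2=\sqrt{2d}$ and $\pi(K)=e_0e_0^T$. Take $e=e_0$. Let $a_0=0$ and $a_t=\pm(d-1)^{-1/2}$ for $t\neq0$, with independent uniform signs. We have
$$h(\pm\mathsf X^u\mathsf Z^v)=\pm\sum_t(-1)^{v\cdot t}a_ta_{t+u}.$$
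If $u=0$ and $v\ne0$, this has modulus $1/(d-1)$. If $u\ne0$, group the terms into the disjoint pairs $\{t,t+u\}$. This gives a sum of at most $d/2$ independent signs, with coefficients of modulus at most $2/(d-1)$.

Put $g=h\mathbf 1_{\{\pm I\}}$. By Khintchine's inequality, some choice of the signs gives $\|h-g\|_p\le Cd^{-1/2}$. Moreover, $\|g\|_2=d^{-1}$ and $\|g\|_p=d^{-2/p}$.

Apply Lemma 4 with $\theta=\min\{c-1,1/2\}$. Then $\|L\|_1\le c$ and $\|L\|_2\le2\sqrt d\le\kappa$. The right side of (14) is at least $d^{1/2-2/p}/C$. Since $d>\kappa^2/8$, this proves (ii).

**Part (iii).** Let $\pi$ act on the real spherical harmonics of degree $l\ge1$, so that $d=2l+1$. Let $\mathsf Q$ be the projection onto the plane of sectoral harmonics, $e$ a unit vector in that plane, and $a$ the unit zonal harmonic. Put
$$K(y)=1+d\operatorname{tr}(\mathsf Q\pi(y)).$$
Then $\pi(K)=\mathsf Q$ and $\|K\|_2^2=1+2d$.

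Let $\vartheta$ be the angle between the north pole and its image under $y$; thus $\cos\vartheta$ is uniform on $[-1,1]$. The two extreme diagonal entries of the Wigner matrix have modulus $\cos^{2l}(\vartheta/2)$, whose integral is $1/(l+1)$. Therefore $\|K\|_1\le1+2d/(l+1)<5$, and $\|L\|_1<6$ for $\theta=1/2$.

Here $h=P_l(\cos\vartheta)$, where $P_l$ is the Legendre polynomial. It satisfies $|h|\le(l\sin\vartheta)^{-1/2}$ [15, Theorem 7.3.3]. Also $h\ge1/2$ for $\vartheta\le1/(2l)$, by Bernstein's inequality for trigonometric polynomials.

Fix $\alpha\in(4/p,1)$ and take $g=h\mathbf 1\{\sin\vartheta\le l^{-\alpha}\}$. Integrating these bounds gives
$$\|g\|_p\ge l^{-2/p}/C,\qquad\|K\|_2\|g\|_2\le Cl^{-\alpha/2},\qquad\|h-g\|_p^p\le Cl^{-2-(1-\alpha)(p/2-2)}.$$
Hence the right side of (14) grows at least as a positive power of $l$. ∎

### 5.2. Density estimation in $L_p$

**Corollary 1.** *In Example 2, let $n$ be even, $q=p$, and $f\le f_\infty$ with $f_\infty$ known. Let $K_1,\dots,K_N$ be nonnegative weights with $\|K_j\|_p\le n$ and $N\le n^A$. Then there is a selection rule such that*
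$$\mathcal R_p[\hat f_{\hat\jmath};f]\le C\min_j\mathcal R_p[\hat f_j;f]+C\frac{(\ln n)^{p/2}}{\sqrt n},\qquad C=C(p,A,f_\infty).$$

*Proof.* By Lemma 2 we may take $\tau_j\le C\kappa_j^{1-1/p}$. Put $u=(2A+3p)\ln n$. Build the pilots from the first half of the sample. Let $T(\psi)$ be the average over the second half of
$$\psi(X_i)\,\mathbf 1\big\{|\psi(X_i)|\le\|\psi\|_2\sqrt{f_\infty n/u}\big\}.$$
Its bias is at most $\|\psi\|_2\sqrt{f_\infty u/n}$. By Bernstein's inequality, $|T(\psi)-\langle f,\psi\rangle|\le C\|\psi\|_2\sqrt{u/n}$ with probability at least $1-2e^{-u}$.

We use Talagrand's inequality in the following form [3]. Let $\xi$ be the mean of $n$ i.i.d. centered vectors in a separable Banach space. Suppose they have norm at most $b$, and variance at most $w^2$ under every linear functional of norm 1. Then, with probability at least $1-e^{-u}$,
$$\|\xi\|\le2\mathbf E\|\xi\|+Cw\sqrt{u/n}+Cbu/n.$$
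For $\xi_j$ we may take $b=2\|K_j\|_p$ and, by (3), $w=\sqrt{f_\infty}\,\kappa_j^{1-2/p}$. Rosenthal's inequality [14], applied at each point of $G$, gives $\mathbf E_f\|\xi_j\|_p\le C\mu_j$, where
$$\mu_j=\kappa_jn^{-1/2}+\|K_j\|_p\,n^{1/p-1}.$$
The same bounds hold for $\tilde\xi_j$.

Set $M_j=C(\mu_j+\kappa_j^{1-1/p}\sqrt{u/n})$ with $C$ large enough. Since $u\le Cn^{1/p}$, we obtain $\mathbf P_f\{\zeta>0\}\le4N^2e^{-u}\le4n^{-3p}$. Moreover, $\zeta\le Cn^2$ always. So the $M_j$ form a $\delta$-majorant with $\delta=C/n$.

Finally, we compare $\mu_j$ with the risk. We have $\mathbf E_f\|\xi_j\|_2^2\ge(\kappa_j^2-f_\infty)/n$. The lower Rosenthal inequality gives
$$(\mathbf E_f\|\xi_j\|_p^p)^{1/p}\ge C^{-1}n^{1/p-1}(\|K_j\|_p-f_\infty).$$
Since $\|B_j\|_p\le\mathcal R_p[\hat f_j;f]$, we also have $(\mathbf E_f\|\xi_j\|_p^p)^{1/p}\le2\mathcal R_p[\hat f_j;f]$. Hence $\mu_j\le C\mathcal R_p[\hat f_j;f]+Cn^{-1/2}$. Theorem 1 and the inequality $\kappa_j^{1-1/p}\sqrt u\le\kappa_j+u^{p/2}$ complete the proof. ∎
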